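# THE PRICE OF POLYNOMIAL TIME IN CONSTRAINED HARNESS OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HOP estimates the outcomes of $2^d$ agent harnesses from a linear number of tested ones, but its guarantee of optimal selection needs an exact optimizer. We determine how much of that guarantee survives in polynomial time. We use the model of HOP's experiments: freely combinable binary features, task-dependent main effects, a sigmoid link for reward, and exponential links for a fixed number of budgeted resources. Suppose that changing the harness changes a task's success odds and resource use by at most a factor $R$. An arbitrary harness then loses at most a factor $R$ in reward and overruns feasible budgets by at most a factor $R$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for every $\epsilon>0$ and all large $R$, no polynomial-time selector of a single harness improves both worst-case factors to $R^{1-\epsilon}$, even when the model is known exactly. We find all attainable pairs of exponents, as $R\to\infty$, for single harnesses and for lotteries. At overrun $R^{1/2+o(1)}$, the optimal exponent of the reward loss is $1$ for one harness, $3/4$ for a lottery, and $1/2$ for routing between two harnesses. With one budget and reward ignored, the optimal overrun exponent for routing among $L$ harnesses is $1/(2^{L+1}-2)$.

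## 1 INTRODUCTION

An agent's harness is assembled from many discrete choices, and each choice affects both task success and resource use. HOP (Anonymous, 2027) models these effects with coefficients that depend on the task. It shows that $d+1$ tested configurations identify all $2^d$, and that optimizing the estimated outcomes eventually selects the best configuration within budget.

The second guarantee (HOP's Corollary 3.4) assumes exact optimization. Enumeration suffices for the five features in HOP's experiments, but extrapolation is most valuable when enumeration is impossible. For that case, HOP's Remark 3.5 shows that a stable inexact solver eventually behaves as it would on the true outcomes. It does not say how good the answer is. We therefore ask: *With estimation error removed, how well can any efficient solver balance reward against a budget?*

We measure performance against the *range* $R$, the largest factor by which the harness can change one task's success odds or resource use. A solver has exponents $(\alpha,\beta)$ if it loses at most $R^\alpha$ in reward and overruns each budget by at most $R^\beta$. Every configuration achieves $(1,1)$. Our contributions, which are worst-case, asymptotic in $R$, and conditional on $\mathrm{NP}\not\subseteq\mathrm{BPP}$, are the following.

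- *One harness must give up one criterion*: Either exponent can be reduced to $1/2$, but only if the other stays at $1$.
- *An exact frontier for lotteries*: Randomizing over harnesses attains precisely the pairs with $\beta\ge1/2$ and $2\alpha+\beta\ge2$. One configuration and its complement suffice.
- *Exact limits for routing*: Routing tasks between two harnesses attains $(1/2,1/2)$. For one budget, the smallest overrun exponents with $1,2,3,\dots$ harnesses are $1/2,\,1/6,\,1/14,\dots$.
- *A sharp ratio without budgets*: The optimal approximation ratio for reward alone is $\Theta(\sqrt R/\ln^2R)$.

## 2 RELATED WORK

**Harness optimization.** HOP builds on semiparametric models with heterogeneous coefficients (Farrell et al., 2020; Ye et al., 2025), and its guarantees are statistical. Kuang et al. (2026) show that task-adaptive harnesses can have higher value than every fixed harness. Our separation is computational: every form of deployment is compared with the same benchmark, the best feasible fixed harness.

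**Logit-based product design.** The closest earlier work is Akçakuş & Mišić (2021), who maximize an average of sigmoids over binary attributes. They prove NP-hardness, give exact mixed-integer convex formulations, and bound the loss from a geometric-mean surrogate. A later version also proves strong inapproximability when coefficients are unrestricted. On the full cube, we determine the optimal ratio for their objective as a function of the range, up to a constant factor. We also determine what happens under HOP's exponential-link budgets.

**Approximation and rounding.** Our reductions start from the hardness theorems of Chan (2016) and Guruswami & Lee (2018). The overrun exponent $1/2$ for a single harness is a form of the threshold found by Austrin et al. (2017). Our logarithmic gain in reward parallels the gain over random assignment in Charikar et al. (2009). Short menus of solutions, and their relation to convex hulls, appear in robust optimization (Hanasusanto et al., 2015; Buchheim & Kurtz, 2017). Binary expansions are a classical rounding device (Lovász et al., 1986). To our knowledge, the two-criterion frontiers and the sharp menu exponent are new.

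## 3 METHOD AND THEORY

### 3.1 Problem Setting

Configurations are vectors $x\in\{0,1\}^d$. An instance lists finitely many tasks $s$, their probabilities, budgets $b_1,\dots,b_K$, and affine indices

$$u_k(x,s)=\theta_{k0}(s)+\sum_{j=1}^d\theta_{kj}(s)x_j,\qquad k=0,\dots,K.$$

With $\sigma(u)=1/(1+e^{-u})$, the expected reward and costs are

$$\mu_0(x)=\mathbb E_s\,\sigma(u_0(x,s)),\qquad \mu_k(x)=\mathbb E_s\,e^{u_k(x,s)}\quad(k\ge1).$$

The instance has *range $R$* if

$$\sum_{j=1}^d|\theta_{kj}(s)|\le\ln R\qquad\text{for all }k,s.\tag{1}$$

The number $K\ge1$ is fixed unless stated otherwise. Solvers are promised that some configuration is feasible, meaning $\mu_k(x)\le b_k$ for all $k\ge1$. Let $x^\star$ maximize reward among feasible configurations, and write $\mathrm{OPT}=\mu_0(x^\star)$.

We consider three forms of deployment:

1. A *single harness* is one configuration.
2. A *lottery* is an explicitly listed distribution over configurations, sampled independently of the task.
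3. An *$L$-menu* consists of $L$ configurations and a router, which assigns to each task a distribution over them.

Rewards and costs are averaged over tasks and over the deployment's randomness.

**Definition 3.1 (Attainable exponents).** A solver has an *$(\alpha,\beta)$-guarantee at range $R$* if, on every instance of that range, it runs in polynomial time and, with probability at least $2/3$, returns a deployment with reward at least $R^{-\alpha}\mathrm{OPT}$ and costs at most $R^\beta b_k$. A pair $(\alpha,\beta)\in[0,1]^2$ is *attainable* if, for every $\epsilon>0$ and all sufficiently large fixed $R$, some solver has an $(\alpha+\epsilon,\beta+\epsilon)$-guarantee.

We repeatedly use

$$\sigma(u-g)\ge e^{-g}\sigma(u)\qquad(g\ge0).\tag{2}$$

By (1) and (2), every deployment achieves $(1,1)$.

### 3.2 Challenges

Sharp lower bounds must overcome three difficulties.

1. *Each criterion alone is approximable.* A factor of order $\sqrt R$ is easy for reward and for cost separately. A gap near $R$ must come from their interaction. We make reward depend on how many features are enabled, and make it hard to enable many without triggering expensive tasks.
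2. *Lotteries can use expensive harnesses rarely.* This defeats the preceding construction. We therefore divide the range of the reward between that construction and a second one in which spending does not help.
3. *Routers can avoid expensive tasks.* A hard task must be expensive under every menu item at once. We obtain such tasks from a minimax argument over the $2^L$ patterns that a feature can take across the menu.

### 3.3 A Rounding Framework for Harness Selection

**Relaxation.** Each cost $\mu_k$ extends to $[0,1]^d$. The function $\max_{k\ge1}\ln(\mu_k(y)/b_k)$ is convex and $(\ln R)$-Lipschitz, and its minimum is at most zero. Subgradient descent therefore finds, in polynomial time, a point $y$ with $\mu_k(y)\le2b_k$ for all $k\ge1$.

**Rounding.** Define

$$\beta_L=\frac1{2^{L+1}-2}.$$

> **Algorithm 1: Digit Rounding**
>
> **Require:** An instance and a menu size $L$.
> 1. Find $y\in[0,1]^d$ with $\mu_k(y)\le2b_k$ for all $k\ge1$.
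> 2. For each $j$, let $n_j$ be an integer nearest to $(2^L-1)y_j$.
> 3. Write $n_j=\sum_{\ell=1}^L2^{\ell-1}x^{(\ell)}_j$ in binary.
> 4. **Return** $x^{(1)},\dots,x^{(L)}$.

**Deployment.** Let $\hat x$ be the output for $L=1$. Our lottery mixes $\hat x$ with its complement $\mathbf1-\hat x$. Our two-item menu pairs $\hat x$ with a uniformly random configuration. To minimize the overrun of one budget, we send each task to its cheapest digit configuration.

### 3.4 Theoretical Performance Guarantees

The characterizations below assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The algorithms and NP-hardness statements are unconditional. Each lower bound uses at most one budget and holds at every sufficiently large $R$. Proofs are in Appendix A.

**Theorem 3.2 (Single Harness).** *A pair $(\alpha,\beta)\in[0,1]^2$ is attainable by a single harness if and only if*

$$\min(\alpha,\beta)\ge\tfrac12\quad\text{and}\quad\max(\alpha,\beta)=1.$$

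*Moreover, for each $\epsilon\in(0,1/2)$ and all large fixed $R$, it is NP-hard to distinguish the following cases for instances of range $R$ with one budget $b$:*

- *Some configuration has cost at most $b$ and reward at least $1-\epsilon$.*
- *Every configuration with cost at most $R^{1-\epsilon}b$ has reward at most $\epsilon$.*

*This holds even when $x=0$ is feasible and all slopes $\theta_{kj}(s)$, $j\ge1$, are nonnegative.*

Thus the worst-case additive regret of an efficient selector approaches $1$, even if it may overrun the budget by $R^{1-\epsilon}$.

**Theorem 3.3 (Lotteries).** *A pair $(\alpha,\beta)\in[0,1]^2$ is attainable by lotteries if and only if*

$$\beta\ge\tfrac12\quad\text{and}\quad2\alpha+\beta\ge2.$$

*Lotteries on two configurations attain every such pair.*

**Theorem 3.4 (Menus).** *Fix the menu size $L$, and let $\alpha,\beta\in[0,1]$.*

*(a) For $K=1$, the pair $(1,\beta)$ is attainable by $L$-menus if and only if $\beta\ge\beta_L$.*

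*(b) For $L\ge2$ and $\beta\ge1/2$, the pair $(\alpha,\beta)$ is attainable by $L$-menus if and only if $\alpha\ge1/2$.*

Table 1: Optimal exponents with one budget.

| Deployment | Smallest $\alpha$ at $\beta=1/2$ | Smallest $\beta$ at $\alpha=1$ |
|---|---|---|
| Single harness | $1$ | $1/2$ |
| Lottery | $3/4$ | $1/2$ |
| $L$-menu, $L\ge2$ | $1/2$ | $1/(2^{L+1}-2)$ |

Without budgets, we also identify the lower-order factor.

**Theorem 3.5 (Reward Alone).** *Let $K=0$ and fix a sufficiently large $R$. A randomized polynomial-time algorithm finds a configuration with reward within a factor $64\sqrt R/\ln^2R$ of $\mathrm{OPT}$. Achieving the factor $\sqrt R/(8\ln^2R)$ is NP-hard.*

**Remark 3.6 (Better estimation does not help).** Agent runs can be simulated from an explicit instance. The lower bounds therefore apply to any polynomial-time procedure that learns from rollouts, including adaptive ones. The instances in the second part of Theorem 3.2 are also statistically easy. Let each context reveal its coefficients, so that HOP's nuisance function is known. Costs lie in $[1,R]$, so Hoeffding's inequality and a union bound estimate all $2^d$ rewards and costs within $\eta$, with high probability, from $O(R^2d/\eta^2)$ sampled tasks. Enumeration with budget $b+\eta$ then has regret and additive overrun at most $2\eta$.

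## 4 CONCLUSION

HOP's guarantee of optimal selection has no general polynomial-time counterpart unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At the level of exponents, an efficient solver that commits to one harness does no better than an arbitrary choice on reward or on cost. A second harness allows both to improve.

These are worst-case statements for many features and large range, and they do not affect HOP's five-feature experiment. Our algorithms take the coefficients as input and assume that all of $\{0,1\}^d$ is available. We have not determined the menu frontier in the region $\beta_L\le\beta<1/2$, $1/2\le\alpha<1$, or the analogue of Theorem 3.4(a) for several budgets.

## REFERENCES

İ. Akçakuş and V. V. Mišić. Exact logit-based product design. arXiv:2106.15084, 2021.

Anonymous. HOP: Harness optimization with provable guarantees. Under review at ICLR, 2027.

P. Austrin, V. Guruswami, and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 46(5), 2017.

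C. Buchheim and J. Kurtz. Min–max–min robust combinatorial optimization. *Mathematical Programming*, 163, 2017.

S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3), 2016.

M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 5(3), 2009.

M. H. Farrell, T. Liang, and S. Misra. Deep learning for individual heterogeneity. arXiv:2010.14694, 2020.

V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38, 2018. Also ECCC TR14-043.

G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4), 2015.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

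P. Kuang, H. Jin, D. Wu, F. Deng, X. Yuan, J. Wang, and H. Wang. Composing task-specific agent harnesses at test time with reusable primitives. arXiv:2609.38912, 2026.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

B. Martinsson. On the NP-hardness approximation curve for Max-2Lin(2). arXiv:2408.04832, 2024.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

Z. Ye, Z. Zhang, D. J. Zhang, H. Zhang, and R. Zhang. Deep learning-based causal inference for large-scale combinatorial experiments: Theory and empirical evidence. *Management Science*, 2025.

## A SUPPLEMENTARY MATERIALS FOR SECTION 3.4

### A.1 Cited Results and Conventions

Our reductions start from a 3SAT formula. We write YES if it is satisfiable and NO otherwise.

**Fact A.1** (Guruswami & Lee, 2018, main theorem with $Q=k=t$). *For each integer $t\ge2$ and $\rho>0$, there are $\delta>0$ and a polynomial-time reduction to $t^2$-uniform hypergraphs such that:*

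- *YES: The vertices have a $t$-coloring in which every edge contains each color at least $t-1$ times.*
- *NO: Every vertex set of measure at least $\rho$ contains at least a $\delta$ fraction of the edges.*

For a binary vector $x$ on the vertices, let $x(e)$ be its average over the edge $e$. In the YES case, a union of $i$ color classes has between $it-i$ and $it+t-i$ vertices in each edge. Its indicator therefore satisfies

$$|x(e)-i/t|\le1/t\qquad\text{for every }e.\tag{3}$$

**Fact A.2** (Chan, 2016, as stated in Martinsson, 2024, Theorem 18). *For $m=2^r-1$ with $r\ge2$, and $\eta>0$, a polynomial-time reduction produces a distribution over $m$-tuples of Boolean literals such that:*

- *YES: Under some assignment, the tuple of values is within total variation $\eta$ of uniform on the Hadamard code. This code has $m+1$ words and contains the zero word.*
- *NO: Under every assignment, it is within total variation $\eta$ of uniform on $\{0,1\}^m$.*

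**Fact A.3** (Nesterov, 1998). *For positive semidefinite $A$, randomized semidefinite rounding returns $z\in\{\pm1\}^d$ whose expected value of $z^\top Az$ is at least $2/\pi$ times the maximum.* Repetition gives half the maximum with high probability in polynomial time.

**Blocks.** A *block of range $T$* is a function $F(x)=\mathbb E_\omega e^{u(x,\omega)}$, where $\omega$ has an explicitly listed distribution and each $u(\cdot,\omega)$ is affine with absolute slopes summing to at most $\ln T$. Drawing indices independently and adding them shows that a product of blocks of ranges $T$ and $T'$ is a block of range $TT'$.

A reward block $F$ and a cost block $C$, both of range $R$, define an instance of range $R$. A task consists of one draw from each block. Subtract $M=\max_{x,\omega}u(x,\omega)$ from the reward index. Since $e^u/2\le\sigma(u)\le e^u$ for $u\le0$,

$$\tfrac12e^{-M}F\le\mu_0\le e^{-M}F,\qquad\mu_1=C.\tag{4}$$

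In each reduction, a solver that is too accurate returns, in the YES case, an output that cannot exist in the NO case. Running it for its allotted time and evaluating its output then decides 3SAT. All parameters other than the formula are constants, so the instances have polynomial size. The final gaps have slack, so real numbers may be replaced by rational approximations.

### A.2 Upper Bounds for Theorems 3.2–3.4

**Lemma A.4 (Digits).** *For each $k\ge1$, Algorithm 1 satisfies $\mathbb E_s\min_\ell e^{u_k(x^{(\ell)},s)}\le2R^{\beta_L}b_k$.*

*Proof.* The weights $\lambda_\ell=2^{\ell-1}/(2^L-1)$ sum to one. The point $\bar x=\sum_\ell\lambda_\ell x^{(\ell)}$ has coordinates $n_j/(2^L-1)$, so $\|\bar x-y\|_\infty\le\beta_L$. By affinity and (1),

$$\min_\ell u_k(x^{(\ell)},s)\le u_k(\bar x,s)\le u_k(y,s)+\beta_L\ln R.$$

Exponentiate and average over tasks. □

This proves attainability in Theorem 3.4(a). For $L=1$, it gives $\mu_k(\hat x)\le2\sqrt R\,b_k$ for all $k\ge1$, so a single harness attains $(1,1/2)$.

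**Lemma A.5 (Complements).** *For any $x$ and $q\in[0,1]$, playing $x$ with probability $1-q$ and $\mathbf1-x$ with probability $q$ gives reward at least $2\sqrt{q(1-q)/R}\;\mathrm{OPT}$.*

*Proof.* Fix a task and let $u^+$ be the maximum of its reward index over the cube. Put $g=u^+-u_0(x,s)$ and $g'=u^+-u_0(\mathbf1-x,s)$. Both are nonnegative, and $g+g'=\sum_{j\ge1}|\theta_{0j}(s)|\le\ln R$. By (2) and the AM–GM inequality, the task's reward is at least

$$\big[(1-q)e^{-g}+qe^{-g'}\big]\sigma(u^+)\ge2\sqrt{q(1-q)/R}\;\sigma(u_0(x^\star,s)).$$

Average over tasks. □

Taking $q=1/2$ shows that the better of $\mathbf0$ and $\mathbf1$ attains $(1/2,1)$.

For $\beta\in[1/2,1]$, take $x=\hat x$ and $q=R^{\beta-1}/2$. The reward is at least $\sqrt{2q/R}\,\mathrm{OPT}=R^{\beta/2-1}\mathrm{OPT}$. Each cost is at most $(2\sqrt R+qR)b_k\le3R^\beta b_k$. This proves attainability in Theorem 3.3.

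**Lemma A.6 (Two-item menus).** *The pair $(1/2,1/2)$ is attainable by $2$-menus.*

*Proof.* Draw $x'$ uniformly from the cube. The indicators $I_j=\mathbf1\{x'_j\ne x^\star_j\}$ are independent fair bits. Call a task $s$ *good* if

$$\sum_{j\ge1}|\theta_{kj}(s)|I_j\le\tfrac12\sum_{j\ge1}|\theta_{kj}(s)|\qquad\text{for }k=0,\dots,K.$$

Each of these events is decreasing in $I$ and has probability at least $1/2$ by symmetry. Decreasing events in independent bits are positively correlated (Harris, 1960). Hence each task is good with probability at least $c=2^{-K-1}$.

Let $W=\mathbb E_s[\mathbf1\{s\text{ good}\}\sigma(u_0(x^\star,s))]$. Then $0\le W\le\mathrm{OPT}$ and $\mathbb E_{x'}W\ge c\,\mathrm{OPT}$. Thus $W\ge c\,\mathrm{OPT}/2$ with probability at least $c/2$.

On good tasks, $|u_k(x',s)-u_k(x^\star,s)|\le\frac12\ln R$ for all $k$. Routing good tasks to $x'$ and all others to $\hat x$ gives reward at least $W/\sqrt R$ and costs at most $3\sqrt R\,b_k$.

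This router depends on the unknown $x^\star$. However, the best router for the menu $\{\hat x,x'\}$ under these cost limits solves a linear program and does at least as well. Repeat the draw $O(1/c)$ times and keep the best result. □

### A.3 Proof of Theorem 3.5

**Step 1: The algorithm.** Put $B=\frac12\ln R\ge1$ and $z=2x-\mathbf1$. Write the reward index as $a+v$, where $a=a(s)$, $v=w(s)^\top z$, and $\|w(s)\|_1\le B$. Call a task *high* if $e^a\ge B^{-2}$ and *low* otherwise. Let $h$ be the probability of a high task, and define

$$J(z)=\mathbb E_s\big[\mathbf1\{s\text{ low}\}\,e^a(1+v^2)\big].$$

The function $e^v/(1+v^2)$ is nondecreasing, and $|v|\le B$. Hence $\sigma(a+v)\le e^{a+|v|}\le e^a(1+v^2)e^B/B^2$, which gives

$$\mathrm{OPT}\le h+\frac{e^B}{B^2}\max_zJ(z).\tag{5}$$

A task's average reward under $z$ and $-z$ is at least $\frac12\sigma(a+|v|)$. For a high task this is at least $1/(2+2B^2)$. For a low task it is at least

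$$\tfrac14\min(1,e^{a+|v|})\ge\tfrac14e^a\min(B^2,e^{|v|})\ge\tfrac18e^a(1+v^2).$$

The function $J$ is a nonnegative constant plus a positive semidefinite form. Fact A.3 supplies $\hat z$ with $J(\hat z)\ge\frac12\max J$. The better of $\pm\hat z$ has reward at least

$$\frac{h}{2+2B^2}+\frac{\max J}{16}\ge\frac{B^2e^{-B}}{16}\,\mathrm{OPT}$$

for large $B$, by (5). Finally, $16e^B/B^2=64\sqrt R/\ln^2R$.

**Step 2: The hard block.**

**Lemma A.7.** *For fixed $T\ge e^4$, a polynomial-time reduction produces a block $H$ of range $T$ with $\max H\ge\sqrt T/(\ln^2T+4)$ in the YES case and $\max H\le3$ in the NO case.*

*Proof.* Let $B=\frac12\ln T$. Choose a power of two $m+1\in[B^2+1,\,2B^2+2)$. Apply Fact A.2 with $\eta=\min\{e^{-B},1/(2m+2)\}$. Let $\xi_i(x)$ equal $1$ if the $i$th literal is zero and $-1$ otherwise. Then

$$H(x)=\mathbb E\exp\Big(\frac Bm\sum_{i=1}^m\xi_i(x)\Big)$$

is a block of range $e^{2B}=T$. In the YES case, the zero word has probability at least $1/(2m+2)$ under some assignment. So $\max H\ge e^B/(4B^2+4)$, as claimed. In the NO case,

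$$H(x)\le\cosh(B/m)^m+\eta e^B\le e^{B^2/(2m)}+1<3.\qquad\square$$

Take $T=R$ and use $H$ as the reward block. By (4), a solver with ratio $\sqrt R/(8\ln^2R)$ returns in the YES case a point with $H(x)\ge4\ln^2R/(\ln^2R+4)>3$. No such point exists in the NO case. □

### A.4 Lower Bounds for Theorem 3.4

For part (b), a routed menu has reward at most $\sum_\ell\mu_0(x^{(\ell)})$. Its best member therefore earns at least a $1/L$ share of the menu's reward. An exponent $\alpha<1/2$ would contradict Theorem 3.5, applied with a vacuous budget.

Part (a) follows from the next lemma.

**Lemma A.8.** *Fix $L\ge1$ and $\epsilon>0$. For all large fixed $R$, a polynomial-time reduction produces a cost index $u_1$ of range $R$ and a budget $b$ such that:*

- *YES: Some single configuration has cost at most $b$.*
- *NO: Every $L$-menu satisfies $\mathbb E_s\min_\ell e^{u_1(x^{(\ell)},s)}>R^{\beta_L-\epsilon}b$.*

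*Proof.* **Step 1: Construction.** Choose an integer $t\ge\max(2,3/\epsilon)$, and apply Fact A.1 with $\rho=2^{-L}$. The features are $t+1$ disjoint copies of the vertex set, indexed by $i=0,\dots,t$. Fix a finite subset $\mathcal N$ of the unit $\ell_1$ ball in $\mathbb R^{t+1}$ that is a $1/(2t)$-net in the $\ell_1$ norm.

A task consists of a uniform $c\in\mathcal N$ and independent random edges $e_0,\dots,e_t$, with $e_i$ in copy $i$. Set

$$u_1(x,s)=\ln R\,\sum_{i=0}^tc_i\big(x(e_i)-i/t\big),\qquad b=R^{1/t}.$$

Condition (1) holds because $\|c\|_1\le1$.

**Step 2: YES case.** In copy $i$, enable the first $i$ color classes. By (3), every task costs at most $b$.

**Step 3: Frequent patterns in the NO case.** Fix a menu. Each feature has a pattern in $\{0,1\}^L$ recording which menu items enable it. In copy $i$, some pattern $\pi_i$ has measure at least $2^{-L}$. By Fact A.1, with probability at least $\delta^{t+1}$, every vertex of $e_i$ has pattern $\pi_i$, for all $i$ simultaneously. On this event, $x^{(\ell)}(e_i)=\pi_{i\ell}$ for all $i,\ell$.

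**Step 4: A direction that is expensive for every item.** Let $\lambda$ be a probability vector on $\{1,\dots,L\}$. The set $\{\lambda^\top\pi:\pi\in\{0,1\}^L\}\subseteq[0,1]$ has at most $2^L$ points and includes $0$ and $1$. Two consecutive points are therefore at least $1/(2^L-1)=2\beta_L$ apart. Some $i/t$ lies within $1/(2t)$ of their midpoint. Hence

$$\max_i|\lambda^\top\pi_i-i/t|\ge\beta_L-\frac1{2t}.$$

The minimax theorem for bilinear functions gives

$$\max_{\|c\|_1\le1}\min_\ell\sum_ic_i(\pi_{i\ell}-i/t)=\min_\lambda\max_i|\lambda^\top\pi_i-i/t|\ge\beta_L-\frac1{2t}.$$

Since $|\pi_{i\ell}-i/t|\le1$, some $c\in\mathcal N$ achieves at least $\beta_L-1/t$.

When this $c$ is drawn and the event of Step 3 occurs, every menu item costs at least $R^{\beta_L-1/t}$. Consequently,

$$\mathbb E_s\min_\ell e^{u_1(x^{(\ell)},s)}\ge\frac{\delta^{t+1}}{|\mathcal N|}R^{\beta_L-2/t}\,b.$$

The prefactor does not depend on $R$, and $2/t<\epsilon$. The claim follows for large $R$. □

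### A.5 Lower Bounds for Theorem 3.2

Theorem 3.5 excludes $\alpha<1/2$. Lemma A.8 with $L=1$ excludes $\beta<1/2$. The following construction rules out improving both exponents.

**Lemma A.9 (Conflict between reward and cost).** *Fix $\gamma\in(0,1)$ and $\tau\in[0,1]$. For all large fixed $R$, a polynomial-time reduction produces a block $C$ of range $R$ and a block $F_\tau$ of range $R^\tau$, on the same features, such that $F_\tau\le R^\tau$ everywhere and:*

- *YES: Some $x$ has $C(x)\le R^\gamma$ and $F_\tau(x)\ge R^{\tau-\gamma}$.*
- *NO: Every $x$ with $C(x)\le R^{1-\gamma}$ has $F_\tau(x)\le R^\gamma$.*

*Proof.* Apply Fact A.1 with $t=\lceil2/\gamma\rceil$ and $\rho=t^{-2/\gamma}$. Take $R\ge1/\rho$ large enough that $\delta>R^{-\gamma}$. Let $m=\lceil\ln R/\ln(1/\rho)\rceil$. Then $m\le2\ln R/\ln(1/\rho)=\gamma\ln R/\ln t$, and so

$$R^{1/m}\le1/\rho,\qquad 2^m\le t^m\le R^\gamma.$$

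The features are the vertices. Let $p(x)$ be the measure of the enabled vertices. For a random edge $e$ and independent random vertices $v_1,\dots,v_m$, define

$$C(x)=\mathbb E\,R^{x(e)},\qquad F_\tau(x)=\mathbb E\,R^{\tau(x_{v_1}+\dots+x_{v_m})/m}=\big(1-p(x)+p(x)R^{\tau/m}\big)^m.$$

These blocks have the stated ranges, and $F_\tau\le R^\tau$.

In the YES case, enable the largest color class. Then $p(x)\ge1/t$, so $F_\tau(x)\ge t^{-m}R^\tau\ge R^{\tau-\gamma}$. By (3), $x(e)\le2/t\le\gamma$ for every edge, so $C(x)\le R^\gamma$.

In the NO case, $p(x)\ge\rho$ implies $C(x)\ge\delta R>R^{1-\gamma}$. Thus $C(x)\le R^{1-\gamma}$ forces $p(x)<\rho$, and then

$$F_\tau(x)\le(1+\rho R^{1/m})^m\le2^m\le R^\gamma.\qquad\square$$

**Exponents.** Suppose $\max(\alpha,\beta)<1$, and choose $\gamma>0$ with $\max(\alpha,\beta)+4\gamma\le1$. Use reward block $F_1$, cost block $C$, and budget $b=R^\gamma$. By (4), an $(\alpha+\gamma,\beta+\gamma)$-guarantee yields in the YES case a configuration with

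$$C(x)\le R^{\beta+2\gamma}\le R^{1-2\gamma},\qquad F_1(x)\ge\tfrac12R^{1-\alpha-2\gamma}\ge\tfrac12R^{2\gamma}.$$

For large $R$, no such configuration exists in the NO case.

**Additive gap.** Take $\gamma=\epsilon/2$ and keep $C$ and $b=R^\gamma$. Give every task the reward index

$$u_0(x)=\Big(p(x)-\frac3{4t}\Big)\ln R,$$

which has range $R$. In the YES case, the largest color class is feasible and has reward at least $1-R^{-1/(4t)}$. In the NO case, cost at most $R^{1-\epsilon}b=R^{1-\gamma}$ forces $p(x)<\rho\le1/(2t)$. The reward is then at most $R^{-1/(4t)}$, which is below $\epsilon$ for large $R$. All slopes are nonnegative, and $C(0)=1\le b$. □

### A.6 Lower Bounds for Theorem 3.3

In the NO case of Lemma A.8 with $L=1$, every configuration costs more than $R^{1/2-\epsilon}b$. So does every lottery, which excludes $\beta<1/2$.

Now let $\beta\in[1/2,1]$ and $\alpha<1-\beta/2$. Choose $\gamma>0$ with $7\gamma\le1-\beta/2-\alpha$. From the same formula, and on disjoint sets of features, build:

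- the block $H(x')$ of Lemma A.7 with $T=R^\beta$;
- the blocks $F_{1-\beta}(x)$ and $C(x)$ of Lemma A.9.

Use the reward block $F(x,x')=F_{1-\beta}(x)H(x')$, which has range $R$. Use cost block $C$ and budget $b=R^\gamma$.

**YES case.** For large $R$, we have $\max H\ge R^{\beta/2-\gamma}$. Some feasible configuration therefore has $F\ge R^{1-\beta/2-2\gamma}$. By (4), an $(\alpha+\gamma,\beta+\gamma)$-guarantee yields a lottery with

$$\mathbb E\,C\le R^{\beta+2\gamma},\qquad\mathbb E\,F\ge\tfrac12R^{1-\beta/2-\alpha-3\gamma}\ge\tfrac12R^{4\gamma}.$$

**NO case.** Consider any lottery with $\mathbb E\,C\le R^{\beta+2\gamma}$. By Markov's inequality, the event $C>R^{1-\gamma}$ has probability at most $R^{\beta-1+3\gamma}$. On this event $F_{1-\beta}\le R^{1-\beta}$, and off it $F_{1-\beta}\le R^\gamma$. Since $H\le3$ everywhere,

$$\mathbb E\,F\le3\big(R^\gamma+R^{\beta-1+3\gamma}R^{1-\beta}\big)\le6R^{3\gamma}.$$

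For large $R$, this is less than $\frac12R^{4\gamma}$, so the solver would decide 3SAT. □
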